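\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\conv}{{\rm conv\,}}

\title[Generic exactness of semidefinite relaxations]{Generic Exactness of Semidefinite Relaxations for Vector Polynomial Optimization with Regular Constraints: Sharp Bounds on the Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Moment-SOS relaxations of vector polynomial optimization problems without convexity. The feasible set is basic closed semi-algebraic, possibly unbounded, with linearly independent active constraint gradients, and the relaxations include a ball containing the solutions. For generic coercive objectives of degree $d\ge5$, we prove that a single relaxation solves all weighted sums exactly if there are at most $9$, $5$ or $2$ objectives, according as the largest number of simultaneously active inequalities is $0$, $1$ or at least $2$. These bounds are sharp on every such set of dimension at least two, in every even degree $d\ge6$: with more objectives there is an open set of problems for which no order is exact. For the Chebyshev scalarization, which also reaches unsupported Pareto solutions, the corresponding sharp bound on compact sets of reference points is two objectives.
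\end{abstract}
\maketitle

\section{Introduction}\label{Sec:1}

Once a vector optimization problem is known to have Pareto solutions, one wants to compute them. We consider
\begin{align}\label{problem}
{\rm Min}_{\R^p_+}\;\{f(x)\colon x\in S\},\tag{VPO}
\end{align}
where $f=(f_1,\ldots,f_p)$ is a polynomial mapping and
$$S:=\{x\in\R^n\colon g_1(x)=\cdots=g_l(x)=0,\ h_1(x)\ge0,\ldots,h_m(x)\ge0\}\neq\emptyset$$
is defined by polynomials. Put $J(x):=\{1\le j\le m\colon h_j(x)=0\}$. A point $x\in S$ is {\em regular} if the vectors $\nabla g_i(x)$, $1\le i\le l$, and $\nabla h_j(x)$, $j\in J(x)$, are linearly independent. The set $S$ is {\em regular} if all its points are. In that case it has dimension $N:=n-l$, and we define
$$c(S):=\max_{x\in S}|J(x)|,\qquad
p^*(S):=\begin{cases}9&\text{if }c(S)=0,\\ 5&\text{if }c(S)=1,\\ 2&\text{if }c(S)\ge2.\end{cases}$$
The three cases are those of a manifold without boundary, with smooth boundary, and with corners.

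\subsection{Semidefinite relaxations and exactness}
Let $\cP_d$ be the space of real polynomials of degree at most $d$, and let $f\in\cP_d^p$. A property holds for {\em generic} $f$ if it holds on an open dense semi-algebraic subset of $\cP_d^p$; the set $S$ is kept fixed. For $\lambda$ in the standard simplex $\Delta\subset\R^p$ put
$$f_\lambda:=\sum_{k=1}^p\lambda_kf_k,\qquad v(\lambda):=\inf_Sf_\lambda .$$
We call $f$ {\em coercive} if each $f_k$ is coercive on $S$, which is automatic when $S$ is compact. A minimizer $x$ of $f_\lambda$ satisfies $\min_kf_k(x)\le\max_kf_k(x^0)$ for any fixed $x^0\in S$. Hence, for coercive $f$, there is $\rho$ such that all minimizers of all $f_\lambda$ have norm less than $\rho$. Such a radius is called {\em admissible}.

Set $h_{-1}:=1$, $h_0:=\rho^2-\|x\|^2$ and $K:=S\cap\{h_0\ge0\}$. Let $Q_r=Q_r(h)$ be the cone of all polynomials
$$\sum_{j=-1}^m\sigma_jh_j+\sum_{i=1}^l\alpha_ig_i,$$
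where the $\sigma_j$ are sums of squares, the $\alpha_i$ are polynomials, and each term has degree at most $2r$. Let $\cL_r$ be the set of linear forms $L$ on $\cP_{2r}$ with $L(1)=1$ and $L\ge0$ on $Q_r$. It is defined by linear matrix inequalities. For $2r\ge d$, the vector form of Lasserre's relaxation \cite{Lasserre} is
\begin{align}\label{sdp}
{\rm Min}_{\R^p_+}\;\{L(f):=(L(f_1),\ldots,L(f_p))\colon L\in\cL_r\}.\tag{SDP$_r$}
\end{align}

\begin{definition}
The relaxation \eqref{sdp} is {\em exact} if
$$\{L(f)\colon L\in\cL_r\}+\R^p_+=\conv f(S)+\R^p_+ .$$
\end{definition}

No convex relaxation can do better than this. An exact relaxation gives $v(\lambda)$ for all weights at once. It therefore describes the supported part of the Pareto front, that is, the part found by weighted sums.

\subsection{Background}
Existence of Pareto solutions on unbounded sets was established under Palais--Smale type conditions by Kim, Ph\d{a}m and Tuyen \cite{KPT} and, with polynomial constraints, by Duan, Jiao, Wu and Zhou \cite{DJWZ}; see also \cite{JLP}. The paper \cite{DJWZ} ends by recalling that Moment-SOS relaxations find Pareto solutions of convex polynomial problems \cite{LSJ}, and asks how to compute Pareto solutions and values without convexity. That question is our starting point.

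For nonconvex problems, Magron, Henrion and Lasserre \cite{MHL} approximate Pareto curves by convergent hierarchies. Nie and Yang \cite{NY} solve individual scalarizations by tight relaxations. Exact relaxations of scalar problems can be obtained by adding optimality conditions as constraints \cite{NieJac,MM}. Those constraints change with the weight, so they do not give one convex problem for all weights.

For $p=1$, Nie \cite{Nie} proved that Lasserre's hierarchy generically has finite convergence, using local--global theorems of Scheiderer \cite{Sch05} and Marshall \cite{Marshall}. The reason is that generic minimizers are nondegenerate. This argument does not extend to \eqref{problem}. Degenerate minimizers cannot be avoided as the weight varies, and the order may grow without bound near them.

One order is known to serve all linear objectives under curvature assumptions (Helton and Nie \cite{HN}, Kriel and Schweighofer \cite{KS}) and on compact nonsingular curves (Scheiderer \cite{SchCurves}). On the other hand, every semi-algebraic set of dimension at least two has a polynomial image whose closed convex hull is not a projection of a spectrahedron \cite{SchShadows}. To our knowledge, it was not known for which $p$ a generic problem has an exact relaxation.

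\subsection{Contributions}
Let $S$ be regular.
\begin{itemize}
\item[(i)] If $p\le p^*(S)$ and $d\ge5$, then every generic coercive $f$ has an exact relaxation. If $p>p^*(S)$, $N\ge2$ and $d\ge6$ is even, then an open set of coercive mappings has none (Theorem~\ref{main}).
\item[(ii)] In particular, the convex hull of a generic image of degree $d\ge5$ of a compact regular real algebraic set in $\R^p$, $p\le9$, is a projection of a spectrahedron (Corollary~\ref{shadow}). No curvature assumption is made.
\item[(iii)] Unsupported Pareto solutions are reached by the Chebyshev scalarization. For two generic objectives of degree $d\ge3$, one order solves it on any compact set of reference points whose optimal solutions exist and are bounded. For $p\ge3$, $N\ge2$ and even $d\ge4$, this fails on an open set (Theorem~\ref{cheb}).
\end{itemize}

The positive results rest on the stability of certificates at certain degenerate minimizers (Theorem~\ref{stable}), which comes from Hilbert's theorem on ternary quartics. The bounds $9$ and $5$ are explained by the germ $(z^2+y^2)^2+y^5$. Its nonnegative perturbations have no sum of squares representations of bounded degree.

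\medskip
Section~\ref{Sec:2} collects standard tools. Section~\ref{Sec:3} introduces mild minimizers. Section~\ref{Sec:4} deals with certificates of bounded degree. The main theorems are proved in Section~\ref{Sec:5}, and Section~\ref{Sec:6} lists what remains open.

\section{Preliminaries}\label{Sec:2}

Convergence of polynomials means convergence of coefficients, with bounded degrees. We use the basic facts on stratification and dimension of semi-algebraic sets from \cite{BCR}. When the inequalities $h=(h_1,\ldots,h_m)$ are replaced by $h^\nu\to h$, the polynomials $g_i$, $h_{-1}$ and $h_0$ stay fixed. Regularity of $S$ is assumed only where it is stated.

\begin{theorem}[Putinar \cite{Putinar}]
A polynomial that is positive on $K$ belongs to some $Q_r$.
\end{theorem}

\begin{lemma}\label{put}
If $q>0$ on $K$ and $(q_\nu,h^\nu)\to(q,h)$, then there is $r$ such that $q_\nu\in Q_r(h^\nu)$ for all large $\nu$.
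\end{lemma}
\begin{proof}
Represent $q-\epsilon$, for a small $\epsilon>0$, by Putinar's theorem, and replace $h$ by $h^\nu$ in the representation. The result differs from $q_\nu$ by a polynomial that tends to the constant $\epsilon$. For large $\nu$ this difference lies in a fixed simplex whose vertices are positive on the ball $\{h_0\ge0\}$. Apply Putinar's theorem for the ball to these vertices.
\end{proof}

\begin{lemma}\label{dual}
{\rm(i)} If $q\in\cP_{2r}$ has a zero in $K$ and $L(q)\ge0$ for all $L\in\cL_r$, then $q\in\cl Q_r$.

{\rm(ii)} Let $f$ be coercive and $\rho$ admissible. If $f_\lambda-v(\lambda)\in Q_r$ for all $\lambda\in\Delta$, then \eqref{sdp} is exact. If \eqref{sdp} is exact, then $f_\lambda-v(\lambda)\in\cl Q_r$ for all $\lambda\in\Delta$.
\end{lemma}
\begin{proof}
(i) Otherwise some linear form is nonnegative on $Q_r$ and negative at $q$. Add to it the evaluation at a zero of $q$ in $K$, and normalize. This gives $L\in\cL_r$ with $L(q)<0$.

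(ii) The set $\conv f(K)+\R^p_+$ is closed and convex, so it equals
$$\{y\colon\langle\lambda,y\rangle\ge v(\lambda)\text{ for all }\lambda\in\Delta\}.$$
Hence it equals $\conv f(S)+\R^p_+$. Since $\cL_r$ is convex and contains the evaluations at points of $K$, exactness means that $L(f_\lambda)\ge v(\lambda)$ for all $L\in\cL_r$ and $\lambda\in\Delta$. Both claims follow, the second by (i).
\end{proof}

The next lemma contains the facts from singularity theory that we need; see \cite[Part I]{AGV}.

\begin{lemma}\label{normal}
Let $G(w;\tau)$ be real analytic near $(0;0)$. Suppose that $G(\cdot\,;0)$ has a local minimum at $0$, with value $0$ and Hessian of corank $\kappa$.
\begin{itemize}
\item[(i)] In suitable local coordinates $(\xi',\xi'')$, with $\xi'\in\R^\kappa$, that depend analytically on $\tau$, one has $G=\varphi(\xi';\tau)+\|\xi''\|^2$.
\item[(ii)] Suppose that $\kappa=2$ and that the quartic part $H$ of $\varphi(\cdot\,;0)$ has four distinct roots in $\mathbb{CP}^1$. Then the coordinates can be chosen so that $\varphi(\cdot\,;\tau)$ is a polynomial of degree at most $4$ and $\varphi(\cdot\,;0)=H$.
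\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is the splitting lemma with parameters. The germ $\varphi(\cdot\,;0)$ is nonnegative and has zero Hessian, so its order is at least $4$. In (ii), the partial derivatives of $H$ are coprime cubics. Hence $\mathfrak m^5=\mathfrak m^2(\partial_1H,\partial_2H)$, where $\mathfrak m$ is the maximal ideal. Thus $H$ is $4$-determined, and its Milnor algebra is spanned by polynomials of degree at most $4$. The claim follows from the versality theorem.
\end{proof}

We call $\varphi(\cdot\,;0)$ the {\em residual function}. Its quartic part is unique up to a linear change of variables. If $w=(w',w'')$ with $w'\in\R^\kappa$ and the Hessian in $w''$ is invertible, one may take for $\varphi(w')$ the local minimum of $G(w',\cdot)$.

\section{Mild Minimizers and Their Properties}\label{Sec:3}

Let a regular point $a$ be a local minimizer of a polynomial $q$ on $S$. Complete the functions $g_i$ and $t_j:=h_j$, $j\in J(a)$, by affine functions $u$ vanishing at $a$ to local coordinates $(g,t,u)$. The {\em multipliers} are the numbers $\partial q/\partial t_j(a)\ge0$. The {\em reduced germ} of $q$ at $a$ is obtained from $q-q(a)$ by setting $g=0$, setting $t_j=0$ when the multiplier is positive, and setting $t_j=z_j^2$ when it is zero.

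\begin{definition}
The minimizer $a$ is {\em mild} if
\begin{itemize}
\item[(M1)] it is a strict local minimizer;
\item[(M2)] at most one multiplier vanishes;
\item[(M3)] the reduced germ has corank at most $1$, or it has corank $2$ and the quartic part of its residual function has four distinct complex roots.
\end{itemize}
\end{definition}

This does not depend on the choice of $u$. Condition (M1) holds if and only if the reduced germ has an isolated real zero; see \eqref{split} below.

\begin{definition}
Let $(q_\nu,h^\nu)\to(q,h)$.

(i) A zero $a\in S$ of $q$ is {\em mild for the sequence} if there is $J\subset J(a)$ with two properties. First, $a$ is a regular point and a mild minimizer of $q$ for the constraints $g=0$, $h_j\ge0$ $(j\in J)$. Second, for some neighborhood $U$ of $a$ and all large $\nu$,
$$q_\nu\ge0\quad\text{on}\quad U_\nu:=U\cap\{g=0,\ h^\nu_j\ge0\ (j\in J)\}.$$

(ii) The sequence has {\em bounded certificates} at $b\in\R^n$ if, on a fixed complex polydisc centered at $b$ and for all large $\nu$,
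$$q_\nu=\sum_{j=-1}^mh_j^\nu\sum_{i=1}^{M}\omega_{ji\nu}^2+\sum_{i=1}^lg_i\alpha_{i\nu}.$$
Here $M$ is fixed, and the $\omega_{ji\nu}$, $\alpha_{i\nu}$ are uniformly bounded holomorphic functions that are real at real points.
\end{definition}

\begin{lemma}\label{local}
Let $a$ be mild for the sequence $(q_\nu,h^\nu)$.
\begin{itemize}
\item[(i)] The sequence has bounded certificates at $a$.
\item[(ii)] For $1\le i\le n$ there are real monic polynomials $\pi_{i\nu}(T)$ of a fixed degree $\mu_i\ge1$, converging to $(T-a_i)^{\mu_i}$, such that, after shrinking $U$,
$$\pi_{i\nu}(x_i)^2\le Cq_\nu(x)\quad\text{on }U_\nu$$
for a constant $C$ and all large $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau_\nu\to0$ be the coefficient vector of $(q_\nu-q,h^\nu-h)$, regarded as a value of a parameter $\tau$. The coordinates $(g,t,u)$ with $t_j=h_j^\nu$, $j\in J$, depend analytically on $\tau$. Let $J_+\subset J$ index the positive multipliers. By Taylor's formula,
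\begin{equation}\label{split}
q_\nu=\sum_ig_i\alpha_i+\sum_{j\in J_+}t_j\beta_j+q^\flat,
\end{equation}
where $q^\flat$ is obtained from $q_\nu$ by setting $g=0$ and $t_j=0$ for $j\in J_+$. All these functions are analytic in the point and in $\tau$. The $\beta_j$ are positive at $(a;0)$, so they have analytic square roots.

At most one variable $t_j$ remains in $q^\flat$. Replace it by $z^2$, and call the result $G(w;\tau)$. Then $G(\cdot\,;0)$ is the reduced germ, and $G(\cdot\,;\tau_\nu)\ge0$ on a fixed real neighborhood of $0$.

(i) Apply Lemma~\ref{normal}. The functions $\varphi_\nu:=\varphi(\cdot\,;\tau_\nu)$ are nonnegative on a fixed neighborhood of $0$.
\begin{itemize}
\item If $\kappa=0$, they are bounded nonnegative constants.
\item If $\kappa=1$, then $\varphi(\cdot\,;0)\not\equiv0$ by (M1). Weierstrass preparation writes $\varphi$ as a positive analytic unit times a monic polynomial whose roots tend to $0$ with $\tau$. For $\tau=\tau_\nu$ this polynomial is nonnegative on all of $\R$, so it is a sum of two squares.
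\item If $\kappa=2$, then $H$ is nonnegative and has no multiple root, so it is positive definite. The quartic polynomials $\varphi_\nu$ tend to $H$. For large $\nu$ they are therefore positive outside any fixed disc centered at $0$, and hence nonnegative on $\R^2$. By Hilbert's theorem \cite{Hilbert}, each is a sum of three squares of quadratic polynomials.
\end{itemize}
The polynomials that are squared have bounded coefficients, because their sums of squares do. Thus $G(\cdot\,;\tau_\nu)=\sum_i\omega_i^2$ with a fixed number of uniformly bounded holomorphic functions $\omega_i$.

If $z$ occurs, write $\omega_i=\omega_i'(z^2,u)+z\,\omega_i''(z^2,u)$. Averaging over $z\mapsto-z$ gives $q^\flat=\sum_i(\omega_i')^2+t_j\sum_i(\omega''_i)^2$. Together with \eqref{split}, this proves (i).

(ii) In all three cases $G(\cdot\,;0)$ has finite Milnor number. By the Weierstrass finiteness theorem, $\R\{w,\tau\}/(\partial_wG)$ is a finite module over $\R\{\tau\}$. Hence the function $x_i(w;\tau)$ satisfies $\pi_i(x_i;\tau)\in(\partial_wG)$ for a monic $\pi_i\in\R\{\tau\}[T]$. Dividing out a unit by Weierstrass preparation, we may assume that $\pi_i(T;0)=(T-a_i)^{\mu_i}$. Here $\mu_i\ge1$, because the ideal is proper.

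A nonnegative function with bounded first and second derivatives satisfies $\|\nabla G\|^2\le CG$ on a smaller neighborhood. To see this, evaluate it after a short gradient step. So $\pi_i(x_i(w;\tau_\nu);\tau_\nu)^2\le Cq^\flat$. On $U_\nu$, formula \eqref{split} gives $q^\flat\le q_\nu$ and $t_j\le Cq_\nu$ for $j\in J_+$. Restoring these variables $t_j$ therefore changes $\pi_i(x_i;\tau_\nu)$ by $O(q_\nu)$, and (ii) follows.
\end{proof}

We now measure how rare the other minimizers are. For points without active inequalities, the count belongs to the classification of minima by Vasil'ev \cite{Vasilev}. We include the short argument.

\begin{lemma}\label{codim}
Let $S$ be regular and $d\ge5$. Consider the polynomials $q\in\cP_d$ whose set of global minimizers on $S$ is compact and contains a point that is not mild. They lie in a semi-algebraic set $\mathcal B\subset\cP_d$ of codimension at least $p^*(S)$.
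\end{lemma}
\begin{proof}
{\em Infinitely many minimizers.} The polynomials with a compact infinite set of minimizers form a semi-algebraic set. Stratify it so that $q\mapsto\min_Sq$ is $C^1$ on each stratum, and let $q$ belong to a stratum $\Sigma$. For each minimizer $a$ of $q$, the function $q'\mapsto q'(a)-\min_Sq'$ is nonnegative on $\Sigma$ and vanishes at $q$. Differentiating, we see that every polynomial in the tangent space $T_q\Sigma$ is constant on the set of minimizers of $q$.

That set contains an analytic arc. The powers of an affine function that is nonconstant on the arc show that ${\rm codim}\,\Sigma\ge d\ge5$.

If $c(S)=0$, then $S$ is open and closed in $\{g=0\}$. The arc is then not a segment, since otherwise a whole line would consist of minimizers. At a point of nonzero curvature there are affine functions of orders $0,1,2$ along the arc. So $\cP_d$ contains polynomials of all orders $0,\ldots,2d$, and ${\rm codim}\,\Sigma\ge2d\ge10$.

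\smallskip
{\em Failure of {\rm(M2)} or {\rm(M3)}.} The pairs $(q,a)$ for which $a$ is a local minimizer violating one of these conditions form a semi-algebraic set. Fix $a$ in the face $S_J:=\{x\in S\colon J(x)=J\}$. Since $d\ge5$, the linear map sending $q$ to its $5$-jet in $(t,u)$ is onto. The equations $\partial_uq(a)=0$ impose $\dim S_J$ conditions. It suffices to find $p^*(S)$ further independent ones.

Two vanishing multipliers give two conditions, and can occur only when $p^*(S)=2$. In the remaining cases, let $e$ be the corank of the Hessian in $u$. Split $u=(u',u'')$, in one of finitely many ways, so that $u'\in\R^e$ and the Hessian in $u''$ is invertible. Eliminate $u''$ by minimization. Adding a function of the other variables to $q$ adds the same function to the result. Thus the Taylor coefficients of the result, up to order $5$, are independent functions of the jet of $q$.

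{\em Case 1: no multiplier vanishes.} Then $e\ge2$. The quadratic and cubic parts in $u'$ vanish. This gives $\binom{e+1}2+\binom{e+2}3$ conditions, which is $7$ for $e=2$ and at least $16$ for $e\ge3$.

For $e=2$, the nonnegative quartic part $H$ is zero or has a multiple root. One possibility is that $H$ is the square of a quadratic form, which has codimension $2$. The other is that $H=\ell^2H_2$ with $\ell$ linear and $H_2$ definite. This has codimension $1$, and nonnegativity then forces the quintic part to vanish on the line $\ell=0$. In both cases there are $9$ conditions.

{\em Case 2: exactly one multiplier vanishes,} that of the variable $t$. Then $p^*(S)\le5$ and $e\ge1$. The residual function of $(z,u')$ has order at least $4$. So the coefficients of $t$, of the monomials $tu'_i$, and of the quadratic and cubic monomials in $u'$ all vanish. For $e\ge2$ these are at least $10$ conditions.

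For $e=1$ they are $4$ conditions. The quartic part $\alpha z^4+\beta z^2u'^2+\gamma u'^4$ violates (M3) only if $\alpha\gamma(\beta^2-4\alpha\gamma)=0$, which is a fifth condition.
\end{proof}

\section{Certificates of Bounded Degree}\label{Sec:4}

The next theorem is a version with parameters of the local--global principle of \cite{Sch05,Marshall}. Uniform versions for curves and for nondegenerate zeros were proved in \cite{SchCurves,KS} by working over real closed fields. Our proof is direct. Its last step adapts the Basic Lemma of \cite{KMS}.

\begin{theorem}\label{stable}
Let $(q_\nu,h^\nu)\to(q,h)$. Suppose that $q\ge0$ on $K$, that the set $Z$ of its zeros in $K$ is finite and nonempty, and that every point of $Z$ is mild for the sequence. Then there is $r$ such that $q_\nu\in Q_r(h^\nu)$ for infinitely many $\nu$.
\end{theorem}
\begin{proof}
Limits as $\nu\to\infty$ are denoted by dropping the index $\nu$.

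{\em Step 1: a margin.} Let $\Pi_{i\nu}$ be the product, over $a\in Z$, of the polynomials $\pi_{i\nu}$ of Lemma~\ref{local}(ii). Put
$$e_{i\nu}:=\Pi_{i\nu}(x_i)^6,\qquad E_\nu:=\sum_{i=1}^ne_{i\nu}.$$
The common complex zeros of $e_1,\ldots,e_n$ form a finite real grid $\Gamma\supset Z$. We claim that $F_\nu:=q_\nu-E_\nu$ has bounded certificates at every $b\in\Gamma$.

If $b\in Z$, then $E_\nu\le Cq_\nu^3\le q_\nu/2$ on $U_\nu$ after shrinking $U$, and the same holds in the limit. Moreover, $E$ vanishes to order $6$ at $b$. So $b$ is mild for $(F_\nu,h^\nu)$, and Lemma~\ref{local}(i) applies.

If $b\in K\setminus Z$, then $F(b)>0$, and we take the square root of $F_\nu$. If $g_i(b)\ne0$ for some $i$, we divide $F_\nu$ by $g_i$. If $h_j(b)<0$ for some $j\ge0$, we use
$$F_\nu=\Big(\frac{F_\nu+1}2\Big)^2+h_j^\nu\Big(\frac{F_\nu-1}{2\sqrt{-h_j^\nu}}\Big)^2 .$$

{\em Step 2: interpolation.} These certificates form one certificate on a disjoint union $\Omega$ of equal small polydiscs centered at the points of $\Gamma$. For large $\nu$, the set $\Omega$ contains all complex zeros of the ideal $\mathfrak a_\nu:=(e_{1\nu}^2,\ldots,e_{n\nu}^2)$, and these zeros tend to $\Gamma$.

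Replace each holomorphic function in the certificate by its Hermite interpolation polynomial modulo $\mathfrak a_\nu$. These polynomials are real and have bounded degrees. They have bounded coefficients by Hermite's contour formula, applied one variable at a time. We obtain $\sigma_\nu\in Q_{r_0}(h^\nu)$, with $r_0$ fixed, such that $F_\nu-\sigma_\nu\in\mathfrak a_\nu$. Division by the monic polynomials $e_{i\nu}^2$ gives
$$q_\nu=\sigma_\nu+E_\nu+\sum_ie_{i\nu}^2\gamma_{i\nu},$$
where the $\gamma_{i\nu}$ have bounded degrees and coefficients. Pass to a subsequence along which all these polynomials converge. Then $\sigma\ge0$ on $K$.

{\em Step 3: a cutoff.} Fix $C>\max_KE$. For an integer $M\ge1$, define polynomials $\chi_\nu$ and $\beta_\nu$ by
$$\chi_\nu:=(1-E_\nu/C)^{2M}=1-E_\nu\beta_\nu.$$
Then $\beta\ge0$ on $K$, and
\begin{equation}\label{rem}
q_\nu-\chi_\nu\sigma_\nu=\sum_ie_{i\nu}\zeta_{i\nu},\qquad \zeta_{i\nu}:=1+e_{i\nu}\gamma_{i\nu}+\beta_\nu\sigma_\nu .
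\end{equation}
There is an open neighborhood $O$ of $\Gamma$, independent of $M$, such that $\zeta_i\ge1/2$ on $K\cap O$ for all $i$. On the compact set $K\setminus O$, both $q$ and $E$ are positive. Fix $M$ so large that $q-\chi\sigma>0$ there. By \eqref{rem}, $q-\chi\sigma>0$ on all of $K\setminus\Gamma$.

{\em Step 4: positive coefficients.} For any function $\eta$, the right-hand side of \eqref{rem} is unchanged if $\zeta_{i\nu}$ is replaced by
$$\zeta'_{i\nu}: =\zeta_{i\nu}+\eta\sum_je_{j\nu}(\zeta_{j\nu}-\zeta_{i\nu}).$$
Take a continuous $\theta\colon K\to[0,1]$ that equals $0$ near $\Gamma$ and $1$ outside $O$. For $\eta=\theta/E$ we get
$$\zeta_i'=(1-\theta)\zeta_i+\theta\,\frac{q-\chi\sigma}{E}>0\quad\text{on }K .$$
By the Weierstrass approximation theorem, $\zeta'_i>0$ on $K$ also for some polynomial $\eta$. Lemma~\ref{put} then gives $\zeta'_{i\nu}\in Q_{r_1}(h^\nu)$ with $r_1$ fixed. Since $\chi_\nu$ and $e_{i\nu}$ are squares, $q_\nu=\chi_\nu\sigma_\nu+\sum_ie_{i\nu}\zeta'_{i\nu}$ belongs to $Q_r(h^\nu)$ for a fixed $r$.
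\end{proof}

We turn to the obstructions. Part (ii) of the next lemma is the usual argument with lowest order terms.

\begin{lemma}\label{closed}
Let $b\in S$ be a regular point with $\|b\|<\rho$, and fix $r$.
\begin{itemize}
\item[(i)] There is a finite-dimensional space $W$ of analytic functions on a neighborhood of $b$ in $\{g=0\}$ with the following property. On that neighborhood, every $q\in\cl Q_r$ has the form $\sigma+\sum_{j\in J(b)}h_j\sigma_j$, where $\sigma$ and the $\sigma_j$ are sums of $\dim W$ squares of elements of $W$ of norm $O(\|q\|^{1/2})$.
\item[(ii)] Let $q\in\cl Q_r$ vanish at $b$. Restrict $q$ to the manifold defined by $g=0$ and by $h_j=0$ for the indices $j$ with positive multiplier. The Hessian of this restriction at $b$ is positive semidefinite.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On a small connected neighborhood, let $W$ be spanned by the spaces $\sqrt{h_j}\,\cP_r$, where $j\ge-1$ and $h_j(b)>0$. Every $q\in Q_r$ has the stated form, the number of squares being bounded by diagonalizing Gram matrices.

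Choose a closed coordinate ball in the neighborhood on which all $h_j$ are positive. On it, each square is $O(\|q\|)$. By analyticity, the supremum over this ball is a norm on $W$. This gives the bound, and the bound allows passage to the closure.

(ii) On this manifold, $q=\sigma+\sum t_j\sigma_j$ has zero value and zero differential at $b$. Hence $\sigma(b)=0$, so $d\sigma(b)=0$, and so $\sigma_j(b)=0$. The terms $t_j\sigma_j$ then have order at least $3$, and $q$ has the same Hessian as $\sigma$.
\end{proof}

\begin{lemma}\label{circle}
For small $\epsilon>0$, let $\Psi_\epsilon$ be a sum of a fixed number of squares of functions that are uniformly bounded in $C^3$ on a fixed disc centered at $0\in\R^2$. Suppose that $\Psi_\epsilon=O(\epsilon^5)$ on the circle $\|w\|=\epsilon$. Then the fifth Fourier coefficient of $\Psi_\epsilon$ on this circle is $O(\epsilon^{11/2})$.
\end{lemma}
\begin{proof}
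Write $\Psi_\epsilon=\sum_i\omega_i^2$. On the circle, Taylor's formula gives $\omega_i=T_i+O(\epsilon^3)$, where $T_i$ is a trigonometric polynomial of degree at most $2$. Since $\omega_i=O(\epsilon^{5/2})$, we get $\Psi_\epsilon=\sum_iT_i^2+O(\epsilon^{11/2})$. The sum $\sum_iT_i^2$ has degree at most $4$.
\end{proof}

\begin{example}\label{ex}
Let $S=\R^2$ and $w=(z,y)$. Put
$$f_1:=\|w\|^4+y^5+\|w\|^6,\qquad f_2:=f_1-2\|w\|^2 .$$
For $\lambda=(1-\epsilon^2,\epsilon^2)$ we have
$$f_\lambda=(\|w\|^2-\epsilon^2)^2+y^5+\|w\|^6-\epsilon^4,\qquad v(\lambda)=-\epsilon^4+O(\epsilon^5).$$
On the circle $\|w\|=\epsilon$, the function $f_\lambda-v(\lambda)$ is $O(\epsilon^5)$, and its fifth Fourier coefficient has modulus $\epsilon^5/32$. By Lemmas~\ref{dual}, \ref{closed} and~\ref{circle}, no relaxation \eqref{sdp} is exact. So genericity is needed even for two objectives.
\end{example}

\section{Exactness of the Relaxations}\label{Sec:5}

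\subsection{Supported Pareto solutions}

\begin{theorem}\label{main}
Let $S$ be regular.
\begin{itemize}
\item[(i)] Let $p\le p^*(S)$ and $d\ge5$. For generic $f\in\cP_d^p$, if $f$ is coercive and $\rho$ is admissible, then there is $r$ such that
$$f_\lambda-v(\lambda)\in Q_r\quad\text{for all }\lambda\in\Delta .$$
In particular, \eqref{sdp} is exact.
\item[(ii)] Let $p>p^*(S)$ and $N\ge2$, and let $d\ge6$ be even. There is a nonempty open set of coercive $f\in\cP_d^p$ for which \eqref{sdp} is not exact for any $r$ and any admissible $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
For each $\lambda$ in the unit sphere of $\R^p$, the linear map $f\mapsto f_\lambda$ is onto. So the pairs $(f,\lambda)$ with $f_\lambda\in\mathcal B$ form a semi-algebraic set of dimension at most
$$\dim\cP_d^p+(p-1)-p^*(S)<\dim\cP_d^p .$$
Take $f$ outside the closure of its projection. Then, for every $\lambda\ne0$ such that the set of minimizers of $f_\lambda$ is compact, these minimizers are mild, and hence finite in number.

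If the claim fails, there are $\lambda^\nu\in\Delta$ with $q_\nu:=f_{\lambda^\nu}-v(\lambda^\nu)\notin Q_\nu$. We may assume that $\lambda^\nu\to\lambda$. Since $v(\lambda)=\min_Kf_\lambda$ is continuous, $q_\nu\to f_\lambda-v(\lambda)$. Each $q_\nu$ is nonnegative on $S$, so every zero of the limit in $K$ is mild for the sequence. This contradicts Theorem~\ref{stable}. Exactness follows from Lemma~\ref{dual}.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Write $k^*:=p^*(S)$. By regularity, some point of $S$ has exactly $\min\{c(S),2\}$ active inequalities. Translate it to the origin. We will choose $q_0\in\cP_d$ with a positive definite form of degree $d$, vanishing at $0$ and positive on $S\setminus\{0\}$, and $q_1,\ldots,q_{k^*}\in\cP_4$. Put
$$f^0_k:=q_0+q_k\ \ (k\le k^*),\qquad f^0_{k^*+1}:=q_0-\sum_{k=1}^{k^*}q_k,\qquad f_k^0:=q_0\ \ (k>k^*+1).$$
We use only weights in the face of $\Delta$ spanned by the first $k^*+1$ vertices, near its barycenter $\lambda^0$. The numbers $s_k:=\lambda_k-\lambda_{k^*+1}$ are coordinates on this face, and $f^0_\lambda=q_0+\sum_ks_kq_k$.

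All $f$ near $f^0$ are uniformly coercive. So the minimizers of $f_\lambda$ on $S$ tend to $0$ as $(f,\lambda)\to(f^0,\lambda^0)$. We show that no $f$ near $f^0$ has an exact relaxation.

\smallskip
{\em Case 1: $c(S)\ge2$.} Let $(t_1,t_2,u)$ be coordinates on $\{g=0\}$ at $0$ as in Section~\ref{Sec:3}. Let $q_1,q_2$ be the linear parts of the two active constraints, and put
$$q_0:=\theta\,(q_1^2+4q_1q_2+q_2^2+\|u\|^2)+\|x\|^d .$$
The Hessian of $q_0$ in $(t,u)$ at $0$ is indefinite, but it is positive on the nonzero vectors with $t\ge0$. For small $\theta>0$, it follows that $q_0>0$ on $S\setminus\{0\}$.

For $f$ near $f^0$, the implicit function theorem gives $\lambda$ near $\lambda^0$ and $b=(0,0,u^0)$ near $0$ such that $\partial_tf_\lambda(b)=0$ and $\partial_uf_\lambda(b)=0$. Both properties of the Hessian persist. Thus $b$ minimizes $f_\lambda$ on a fixed neighborhood of $0$ in $S$, and hence on $S$. By Lemma~\ref{closed}(ii), $f_\lambda-v(\lambda)\notin\cl Q_r$ for every $r$. Now apply Lemma~\ref{dual}.

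\smallskip
{\em Case 2: $c(S)\le1$.} We show that the behavior of Example~\ref{ex} occurs for all $f$ near a suitable $f^0$.

{\em Step 1: the polynomial $q_0$.} If $c(S)=0$, choose linear forms $(z,y,u)$ that are coordinates on $S$ at $0$, and put $\hat t:=z^2$. If $c(S)=1$, let $t$ be the active constraint, and choose linear forms $(y,u)$ such that $(t,y,u)$ are coordinates on $\{g=0\}$. Substitute $t=z^2$, and let $\hat t$ be the Taylor polynomial in $x$ of order $2$ of $t$.

In both cases $(w,u)$, with $w:=(z,y)$, parametrizes analytically a neighborhood of $0$ in $S$, and $\hat t=z^2+O(\|(w,u)\|^3)$. When $c(S)=1$, all functions of $x$ are even in $z$. Put
$$q_0:=(\hat t+y^2)^2+\theta y^5+\|u\|^2+\|x\|^6+\|x\|^d .$$
On $S$ we have $q_0=\|w\|^4+\|u\|^2+O(\|(w,u)\|^5)$, uniformly for $|\theta|\le1$. So $q_0>0$ on $S\setminus\{0\}$ for a small $\theta>0$, which we fix.

For $(f,\lambda)$ near $(f^0,\lambda^0)$, let $\varphi_{f,\lambda}(w)$ be the local minimum of $f_\lambda$ in $u$. This minimum, and the point $u(w)$ where it is attained, are analytic in $(w,f,\lambda)$. At $(f^0,\lambda^0)$ we have $u(w)=O(\|w\|^4)$, so
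\begin{equation}\label{phi0}
\varphi_0(w):=\varphi_{f^0,\lambda^0}(w)=\|w\|^4+\theta y^5+\|w\|^2C_3(w)+O(\|w\|^6)
\end{equation}
for a cubic form $C_3$. The quintic part of \eqref{phi0} has a nonzero fifth Fourier coefficient on the unit circle.

{\em Step 2: the weights.} Let $V$ be the space of polynomials in $w$ of degree at most $4$ without constant term. Let $V_2\subset V$ be the space of quadratic forms, and let $A:=\R^2$. When $c(S)=1$, keep only the polynomials that are even in $z$, and let $A$ be the $y$-axis. The dimensions of $(V,V_2,A)$ are $(14,3,2)$ and $(8,2,1)$, respectively.

Denote by $j^4$ the Taylor polynomial of order $4$ at $0$, without its constant term. The linear map
$$A\times V_2\to V,\qquad(a,B)\mapsto j^4(\partial_a\varphi_0)-2\|w\|^2B,$$
is injective, because its cubic part is $4\|w\|^2\langle a,w\rangle$. Its image therefore has codimension $9$ or $5$, that is, $k^*$. Choose a basis of a complement. Let $q_1,\ldots,q_{k^*}\in\cP_4$ agree with the basis elements up to $O(\|(w,u)\|^5)$.

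Consider the equation
\begin{equation}\label{ift}
j^4\big(\varphi_{f,\lambda}(a+\cdot)\big)=B^2-2\epsilon^2B\quad\text{in }V,
\end{equation}
with unknowns $a\in A$, $B\in V_2$ and $\lambda$. For $f=f^0$ and $\epsilon=0$ it has the solution $(0,\|w\|^2,\lambda^0)$. There the derivative of $\varphi_{f^0,\lambda}$ with respect to $s_k$ is $q_k(w,u(w))$. By the choice of the $q_k$, the linearization of \eqref{ift} is invertible. So \eqref{ift} has a solution $(a,B,\lambda)$ depending analytically on $(f,\epsilon)$ near $(f^0,0)$.

{\em Step 3: the contradiction.} Take affine coordinates $w'$ centered at $a$ in which $B=\|w'\|^2$. By \eqref{ift},
$$\varphi_{f,\lambda}=\text{const}+(\|w'\|^2-\epsilon^2)^2+R(w'),\qquad|R(w')|\le C\|w'\|^5,$$
on a disc of radius $\delta\le1/(2C)$. Here $C$ and $\delta$ are independent of $(f,\epsilon)$. For $(f,\epsilon)$ close enough to $(f^0,0)$, the value $v(\lambda)$ is the minimum of $\varphi_{f,\lambda}$ on this disc.

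The function $(\|w'\|^2-\epsilon^2)^2+R$ is nonnegative for $2\epsilon\le\|w'\|\le\delta$. It is at least $-32C\epsilon^5$ for $\|w'\|\le2\epsilon$. Consequently
$$\Psi_\epsilon:=\varphi_{f,\lambda}-v(\lambda)=O(\epsilon^5)\quad\text{on the circle }\|w'\|=\epsilon .$$
The quintic part of $R$ is close to that of \eqref{phi0}. So the fifth Fourier coefficient of $\Psi_\epsilon$ on this circle has modulus at least $c_0\epsilon^5$ for some $c_0>0$.

Fix such an $f$, and suppose that \eqref{sdp} is exact. For $\epsilon=0$, the point $b\in S$ with parameters $(a,u(a))$ is a global minimizer of $f_\lambda$, so $\|b\|<\rho$. By Lemma~\ref{dual}, we can apply Lemma~\ref{closed}(i) at $b$ to $f_\lambda-v(\lambda)$ for all small $\epsilon$. The only possible active constraint at $b$ is the square $t=z^2$. Restricting the representations to $u=u(w)$, we see that $\Psi_\epsilon$ satisfies the hypotheses of Lemma~\ref{circle}. This contradicts the lower bound $c_0\epsilon^5$.
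\end{proof}

\begin{corollary}\label{shadow}
Let $S$ be regular and contained in the open ball of radius $\rho$. Let $d\ge5$ and $p\le p^*(S)$. For generic $f\in\cP_d^p$ there is $r$ such that
$$\conv f(S)=\{L(f)\colon L\in\cL_r\}.$$
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{main}(i) applies with $\Delta$ replaced by the unit sphere of $\R^p$. Thus each $L(f)$ satisfies all linear inequalities that are valid on the compact convex set $\conv f(S)$. The reverse inclusion is given by point evaluations.
\end{proof}

\subsection{Unsupported Pareto solutions}
For a reference point $y\in\R^p$, consider the Chebyshev scalarization
\begin{equation}\label{Cy}
\psi(y):=\inf\{s\colon x\in S,\ b_k:=y_k+s-f_k(x)\ge0,\ k=1,\ldots,p\}.\tag{C$_y$}
\end{equation}
A point $x\in S$ is a weak Pareto solution if and only if $(x,\psi(y))$ solves \eqref{Cy} for some $y$; for the ``only if'' part, take $y=f(x)$. Where it is finite, $\psi$ is Lipschitz.

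Let $Q_r(y)$ be the cone $Q_r$ for the constraints of \eqref{Cy}, with $h_0=\rho^2-\|x\|^2-s^2$. The relaxation of order $r$ minimizes $L(s)$ over the corresponding set $\cL_r$.

\begin{theorem}\label{cheb}
Let $S$ be regular.
\begin{itemize}
\item[(i)] Let $p=2$ and $d\ge3$. The following holds for generic $f\in\cP_d^2$. Let $Y\subset\R^2$ be compact, and suppose that for each $y\in Y$ the problem \eqref{Cy} has optimal solutions, all of norm less than $\rho$. Then there is $r$ such that $s-\psi(y)\in Q_r(y)$ for all $y\in Y$.
\item[(ii)] Let $p\ge3$ and $N\ge2$, and let $d\ge4$ be even. There is a nonempty open set of coercive $f\in\cP_d^p$, each having a reference point $y$ with the following property. The problem \eqref{Cy} has a unique optimal solution, and for every $\rho$ greater than its norm, the relaxations of all orders have values less than $\psi(y)$.
\end{itemize}
\end{theorem}
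\begin{proof}
(i) We call a zero-dimensional face $S_J$ a set of vertices. A generic $f$ has the following three properties.
\begin{itemize}
\item[(G1)] At each critical point of $f_k$ on a face $S_J$, the multipliers are nonzero and the Hessian is nondegenerate. If $\dim S_J>0$, then $df_{3-k}|_{S_J}\ne0$ there, and the Hessian is also nondegenerate on the kernel of this differential.
\item[(G2)] Let $\dim S_J>0$, and let $a$ be a critical point of $f_\lambda$ on $S_J$, where $\lambda_1,\lambda_2>0$. By (G1), $d(f_1-f_2)|_{S_J}\ne0$ at $a$. So the manifold $\{g=0,\ f_1-f_2=\text{const}\}$ has coordinates $(t,u)$ at $a$. If $a$ is a local minimizer of $f_\lambda$ on its part $\{t\ge0\}$, then the Hessian in $u$ is nondegenerate and at most one multiplier vanishes. If the multiplier of $t_j$ vanishes, the Hessian in $(t_j,u)$ is nondegenerate too.
\item[(G3)] At a vertex, any $N+1$ of the $N+3$ differentials $ds$, $db_1$, $db_2$, $dh_j$ $(j\in J)$ are linearly independent on $\{g=0\}\times\R$.
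\end{itemize}
Indeed, being critical on $S_J$ imposes $\dim S_J$ conditions on the $3$-jet of $f$. Each failure of (G1) or (G3) imposes one more. In (G2) there is one extra parameter, $\lambda\in\Delta$, but each failure imposes two more conditions on the jet of $f_\lambda$, for fixed $f_1-f_2$. Here we use that a singular Hessian in $u$ at a minimizer forces a cubic coefficient to vanish.

As in Theorem~\ref{main}(i), it suffices to apply Theorem~\ref{stable} to $q_\nu=s-\psi(y^\nu)$, where $y^\nu\to y$ in $Y$. We show that each optimal solution $\hat a=(a,\psi(y))$ is isolated, and is mild for a subsequence of any such sequence. There are then finitely many optimal solutions, so one subsequence serves them all.

The Mangasarian--Fromovitz condition holds in \eqref{Cy}. So $a$ is critical for some $f_\lambda$, $\lambda\in\Delta$, on its face, with $\lambda_k=0$ if $b_k$ is inactive.

Suppose first that $a$ is not a vertex, or that only one $b_k$ is active. Then $\hat a$ is regular, and the multiplier of $b_k$ is $\lambda_k$. Use (G1) if some $\lambda_k=0$, and (G2) otherwise. We find that either no multiplier vanishes and the reduced germ is nondegenerate, or exactly one vanishes and the residual function is $\alpha z^4+\cdots$ with $\alpha>0$. So $\hat a$ is mild for the sequence.

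Suppose now that $a$ is a vertex and both $b_k$ are active. By Carath\'eodory's theorem and (G3), $ds$ is a combination, with positive coefficients, of $N+1$ independent active differentials. Hence $\hat a$ is the only minimizer in a small closed ball around it.

The feasible set for $y^\nu$ contains the point $(a,\max_k(f_k(a)-y_k^\nu))$, which tends to $\hat a$. So its minimizers $c_\nu$ of $s$ in that ball tend to $\hat a$. By the same argument, at $c_\nu$ the form $ds$ is a positive combination of the differentials of $N+1$ active constraints. Along a subsequence these are the same constraints, and by (G3) the coefficients have positive limits.

Use these constraints as coordinates $t$, with origin $c_\nu$. All partial derivatives of $s$ are positive on a fixed neighborhood. Hence $q_\nu\ge q_\nu(c_\nu)\ge0$ there for $t\ge0$, and $\hat a$ is mild for the subsequence.

\smallskip
(ii) Translate to the origin a point of $S$ with no active inequality. Choose linear coordinates $(w_1,w_2,u)$ on $S$ there, and put
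$$f^0_1:=w_1^2+4w_1w_2+w_2^2+\|u\|^2+\|x\|^d,\qquad f^0_{j+1}:=\|x\|^d-w_j\quad(j=1,2),$$
and $f_k^0:=\|x\|^d$ for $k>3$. The inequalities $f^0_1,f^0_2,f^0_3\le0$ force $x=0$.

For $f$ near $f^0$, the function $f_1|_S$ has a critical point $a$ near $0$. Let $y_k:=f_k(a)$ for $k\le3$, and $y_k:=f_k(a)+1$ for $k>3$. The set $\{x\in S\colon f(x)\le y\}$ is close to $0$. In the coordinates $t_j:=y_{j+1}-f_{j+1}$ and $u$, the Hessian of $f_1$ at $a$ is indefinite, and positive on the nonzero vectors with $t\ge0$. So this set equals $\{a\}$, and $(a,0)$ is the unique solution of \eqref{Cy}.

This point is regular, and the multipliers of $b_1,b_2,b_3$ are $1,0,0$. On $\{g=0,\ b_1=0\}$ we have $s=f_1-y_1$, whose Hessian is indefinite. Lemma~\ref{closed}(ii) gives $s\notin\cl Q_r(y)$, and Lemma~\ref{dual}(i) completes the proof.
\end{proof}

\begin{remark}
If $f$ is coercive, the hypothesis of Theorem~\ref{cheb}(i) holds for every compact $Y$ and all large $\rho$.

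The theorem also applies in the setting of \cite{DJWZ} when $S$ is regular. Suppose that the section $f(S)\cap(\bar y-\R^2_+)$ at some $\bar y\in f(S)$ is bounded, and that the Palais--Smale condition of \cite{DJWZ} holds at $\bar y$. Then $\{x\in S\colon f(x)\le\bar y\}$ is compact by \cite[Theorem 4.2]{DJWZ}. One may take for $Y$ the compact set of all $y$ with $y_1+y_2=0$ such that $y+\psi(y)(1,1)$ lies in the section. For generic $f$, one order therefore yields all Pareto values in that section.
\end{remark}

\section{Conclusions and Further Discussions}\label{Sec:6}

For regular constraints of dimension at least two and coercive objectives of even degree at least six, generic finite convergence passes from scalar to vector polynomial optimization exactly when $p\le p^*(S)$. Three questions remain open.
\begin{itemize}
\item[(i)] [The order] The proof of Theorem~\ref{stable} uses compactness and gives no bound on $r$. Can $r$ be bounded in terms of the distance from $f$ to the exceptional set?
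\item[(ii)] [Products of constraints] The obstruction at corners in Lemma~\ref{closed}(ii) disappears when products of the $h_j$ are allowed in the certificates. What is the sharp bound for that larger hierarchy?
\item[(iii)] [Other formulations] Our negative results concern Lasserre's relaxations only. We do not know the smallest $p$ for which an open set of problems has no exact semidefinite formulation of any kind.
\end{itemize}

\end{document}
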